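# A Short Proof of the Optimal Stepsize Formula for Approximate Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate dynamic programming relies on a stepsize to combine an old value estimate with a new observation that is itself built from that estimate. For a problem with one state and one action, Ryzhov, Frazier and Powell found a closed form for the stepsize that minimizes the prediction error. We give a shorter proof of their theorem. The prediction error is a sum of three squares, from which the minimizer can be read off, and a one-line induction places it in $[0,1]$. No covariance calculation, convexity lemma or differentiation is needed. Completing a second square shows that the stepsize is asymptotic to $1/((1-\gamma)n)$, where $\gamma$ is the discount factor, and that the value estimates converge almost surely.

## 1 Introduction

Approximate dynamic programming (ADP) estimates the value of a state by repeatedly blending the current estimate with a simulated observation. The weight given to the observation is the stepsize. In approximate value iteration, each observation is a reward plus a discounted copy of an earlier estimate. A good stepsize must therefore be large enough to accumulate rewards and small enough to average out their noise.

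One way to choose it is to minimize an expected squared error one step ahead. George and Powell [2] do this for independent observations with a drifting mean. Schaul, Zhang and LeCun [3] do it for stochastic gradient descent on a noisy quadratic, an analysis extended by Wu, Ren, Liao and Grosse [4]. Ryzhov, Frazier and Powell [1] treat the dependent observations of approximate value iteration in a model with one state and one action. Their main result [1, Theorem 3] is a closed form for the minimizing stepsize, which they call OSAVI. Theirs is the only earlier proof of this result that we know of. They also prove that the stepsize tends to zero and that the estimates converge in $L^2$, but do not establish almost sure convergence. Separately, stepsizes that behave like $1/((1-\gamma)n)$ have been analyzed for Q-learning by Wainwright [5] and by Devraj and Meyn [6].

This note makes two contributions: 1) We prove the main theorem of [1] in a few lines, including uniqueness and feasibility of the minimizer. The method is to write the update as a sum of independent terms before squaring. This device is standard, and is used for a different objective in [3, 4]. The moment recursions that we use come from [1] and are proved again here. 2) As a supplement, we replace the subsequence argument in the convergence analysis of [1] by a telescoping sum, which also gives exact rates and almost sure convergence.

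Section 2 states the problem and identifies the steps of the original proof that can be removed. Section 3 contains the new proof and the convergence results, and Section 4 concludes.

## 2 Setup and motivation

Section 2.1 fixes the model and notation. Section 2.2 reviews the original argument.

### 2.1 Mathematical model

The model is that of [1]. Let $\gamma\in[0,1)$ and write $h=1-\gamma$. The rewards $\hat c^1,\hat c^2,\dots$ are independent and identically distributed, with mean $c$ and finite variance $\sigma^2$. The true value is $v^*=c/h$. Starting from $\bar v^0=0$, the algorithm computes

$$
\hat v^n=\hat c^n+\gamma\bar v^{n-1},\qquad 
\bar v^n=(1-\alpha_{n-1})\bar v^{n-1}+\alpha_{n-1}\hat v^n, \tag{1}
$$

with deterministic stepsizes $\alpha_{n-1}\in[0,1]$. Superscripts on $\hat c,\hat v,\bar v$, and on $\delta,\lambda$ below, are iteration indices.

With the earlier stepsizes held fixed, the *prediction error* of the choice $\alpha_{n-1}=\alpha$ is

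$$
f_n(\alpha)=\mathbb E\big[(\bar v^n-\mathbb E\hat v^n)^2\big]. \tag{2}
$$

A stepsize is *optimal* at time $n$ if it minimizes $f_n$ over $[0,1]$.

### 2.2 Motivation: avoiding the covariance

The proof in [1] expands (2) in terms of $\bar v^{n-1}$ and $\hat v^n$. These variables are correlated, so the expansion has a cross term. A separate proposition establishes convexity by comparing that term with the other two. Differentiation then gives a ratio involving three second moments, each of which is evaluated in turn. Finally, a variance bound shows that the ratio is at most one.

The cross term comes from the choice of variables. Eliminating $\hat v^n$ from (1) gives

$$
\bar v^n=(1-h\alpha_{n-1})\,\bar v^{n-1}+\alpha_{n-1}\hat c^n, \tag{3}
$$

where the two terms are independent, because $\bar v^{n-1}$ is a function of the earlier rewards. The proof in [1] uses (3) to obtain the moments of the *old* estimate $\bar v^{n-1}$. We use it for the *new* estimate $\bar v^n$ as well, with the last stepsize left free. The variance recursion then supplies everything in (2) except a squared bias.

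## 3 The optimal stepsize for approximate value iteration

Section 3.1 is the entire proof of the main theorem. Section 3.2 describes the long-run behaviour of the rule and is not needed for that proof.

### 3.1 Derivation

Following [1], set $\delta^0=\lambda^0=0$ and

$$
\delta^n=(1-h\alpha_{n-1})\,\delta^{n-1}+\alpha_{n-1},\qquad
\lambda^n=(1-h\alpha_{n-1})^2\lambda^{n-1}+\alpha_{n-1}^2. \tag{4}
$$

**Proposition 1.** *For any stepsizes in $[0,1]$, we have $\mathbb E\bar v^n=\delta^nc$, $\operatorname{Var}(\bar v^n)=\lambda^n\sigma^2$ and $0\le h\lambda^n\le1$.*

*Proof.* All three claims hold at $n=0$, and we use induction. The first two follow by taking the mean and variance of the independent sum (3). For the third, both $\alpha=\alpha_{n-1}$ and $1-h\alpha$ lie in $[0,1]$, so

$$
0\le h\lambda^n=(1-h\alpha)^2\,h\lambda^{n-1}+h\alpha^2\le(1-h\alpha)+h\alpha=1.\qquad\square
$$

**Theorem 1** (Ryzhov, Frazier and Powell [1, Theorem 3 and Corollary 4]). *Let $n\ge2$, and let $\alpha_0,\dots,\alpha_{n-2}\in[0,1]$ be arbitrary. The number*

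$$
\alpha_{n-1}=\frac{(1-\gamma)\lambda^{n-1}\sigma^2+\big(1-(1-\gamma)\delta^{n-1}\big)^2c^2}
{(1-\gamma)^2\lambda^{n-1}\sigma^2+\big(1-(1-\gamma)\delta^{n-1}\big)^2c^2+\sigma^2} \tag{5}
$$

*lies in $[0,1]$ and is the unique optimal stepsize at time $n$, provided that the denominator is nonzero. If the denominator is zero, every stepsize is optimal.*

*Proof.* Write $N$ and $D$ for the numerator and denominator of (5), and let

$$
b=\mathbb E\hat v^n-\mathbb E\bar v^{n-1}=(1-h\delta^{n-1})c .
$$

By (1), a step of size $\alpha$ leaves the bias $\mathbb E\hat v^n-\mathbb E\bar v^n=(1-\alpha)b$. Adding its square to the variance of (3) gives

$$
f_n(\alpha)=(1-\alpha)^2b^2+(1-h\alpha)^2\lambda^{n-1}\sigma^2+\alpha^2\sigma^2
=D\alpha^2-2N\alpha+f_n(0). \tag{6}
$$

By Proposition 1, $N\ge0$ and $D-N=(1-\gamma h\lambda^{n-1})\sigma^2\ge0$. If $D>0$, the parabola (6) therefore has its unique minimum at $N/D\in[0,1]$. If $D=0$, then $N=0$ and $f_n$ is constant. $\square$

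The proof covers the boundary cases $\gamma=0$ and $\sigma=0$. It uses independence only to add variances, so uncorrelated rewards with a common mean and variance would suffice.

Equation (6) also explains the shape of the formula. The three squares are the remaining bias, the inherited noise and the new noise. They vanish at $\alpha=1$, $\alpha=1/h$ and $\alpha=0$, respectively. Formula (5) is the average of these three points with weights $b^2$, $h^2\lambda^{n-1}\sigma^2$ and $\sigma^2$. For example, if $\sigma=0$ and $b\ne0$, only the first weight remains and the optimal stepsize is $1$.

### 3.2 Convergence analysis

Suppose now that $\sigma>0$, that $\alpha_0\in(0,1]$, and that all later stepsizes are given by (5). Put $m=(h\alpha_0)^{-2}$. Constants in $O(\cdot)$ may depend on $\gamma,c,\sigma$ and $\alpha_0$. The proofs for this section are in Appendix A.

The first result bounds the stepsize from below and the bias from above.

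**Proposition 2.** *For all $n\ge1$,*

$$
\alpha_n\ge\frac1{h(n+m)}\qquad\text{and}\qquad 0\le1-h\delta^n\le\frac m{n+m-1}.
$$

For $\alpha_0=1$, the first bound gives $\alpha_n\ge h/(1+nh^2)\ge h/(n+1)$, which recovers [1, Proposition 4]. The second adds a rate to the limit $\delta^n\to1/h$ of [1, Proposition 5]. The next result shows that the lower bound on the stepsize is asymptotically exact.

**Theorem 2.** *As $n\to\infty$,*

$$
\alpha_n=\frac1{(1-\gamma)n}+O(n^{-2}),\qquad
\mathbb E\big[(\bar v^n-v^*)^2\big]=\frac{\sigma^2}{(1-\gamma)^2n}+O(n^{-2}).
$$

This contains the limit $\alpha_n\to0$ of [1, Theorem 7] and the $L^2$ convergence deduced there. To leading order, OSAVI agrees with the rescaled linear stepsizes of [5, 6]. Its mean squared error agrees, to leading order, with that of the average reward divided by $1-\gamma$.

**Corollary 3.** *We have $\sum_n\alpha_n=\infty$ and $\sum_n\alpha_n^2<\infty$, and $\bar v^n\to v^*$ almost surely.*

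## 4 Conclusion

The stepsize formula of Ryzhov, Frazier and Powell follows from one bias-variance decomposition of the updated estimate. The dependence between observation and estimate is carried entirely by the coefficient $1-(1-\gamma)\alpha$ in (3), so it needs no separate calculation. The same recursion yields the exact rate of the rule and almost sure convergence of the estimates. Like the main theorem of [1], these results concern the infinite-horizon, single-state model with known $c$ and $\sigma^2$. We have not addressed the finite-horizon variant or the versions with estimated parameters.

## Appendix A: Proofs

For $n\ge1$, define

$$
a_n=h\alpha_n,\qquad p_n=h^2\lambda^n,\qquad k_n=\frac{p_n}{1+p_n},\qquad u_n=(1-h\delta^n)^2\frac{c^2}{\sigma^2}.
$$

Here $k_n$ is the gain of a scalar Kalman filter, and passing to its reciprocal below is the familiar information form of that filter [7].

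By Proposition 1, $0\le k_n\le p_n\le h\le1$. In this notation, (5) and (4) become

$$
a_n=\frac{p_n+hu_n}{1+p_n+u_n}=k_n+\frac{(h-k_n)u_n}{1+p_n+u_n},
$$

$$
p_{n+1}=(1-a_n)^2p_n+a_n^2=k_n+(1+p_n)(a_n-k_n)^2 .
$$

Consequently,

$$
k_n\le a_n\le k_n+u_n,\qquad k_n\le p_{n+1}\le k_n+2u_n^2. \tag{7}
$$

Since $p_1=1/m>0$, all $p_n$ and $k_n$ are positive.

### A.1 Proof of Proposition 2

We have $1/k_1=1+m$, and (7) gives $1/k_{n+1}=1+1/p_{n+1}\le1+1/k_n$. Hence

$$
a_n\ge k_n\ge\frac1{n+m}, \tag{8}
$$

which is the first claim. By (4), $1-h\delta^{n+1}=(1-a_n)(1-h\delta^n)$. Therefore

$$
0\le1-h\delta^n=(1-h\alpha_0)\prod_{j=1}^{n-1}(1-a_j)\le\prod_{j=1}^{n-1}\frac{j+m-1}{j+m}=\frac m{n+m-1}.\qquad\square
$$

### A.2 Proof of Theorem 2

Proposition 2 gives $u_n=O(n^{-2})$. By (7) and (8),

$$
0\le1+\frac1{k_n}-\frac1{k_{n+1}}=\frac{p_{n+1}-k_n}{k_n\,p_{n+1}}\le2u_n^2(n+m)^2=O(n^{-2}).
$$

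Summing over $n$ yields $1/k_n=n+O(1)$, so $k_n=1/n+O(n^{-2})$. By (7), both $a_n$ and $p_n$ also equal $1/n+O(n^{-2})$. The theorem follows because $\alpha_n=a_n/h$ and, by Proposition 1,

$$
\mathbb E\big[(\bar v^n-v^*)^2\big]=\lambda^n\sigma^2+\Big(\delta^n-\frac1h\Big)^2c^2=\frac{\sigma^2}{h^2}(p_n+u_n).\qquad\square
$$

### A.3 Proof of Corollary 3

The claims about the two series follow from Theorem 2. For the last claim we use the supermartingale argument of Robbins and Siegmund [8]. By (3),

$$
\bar v^{n+1}-v^*=(1-a_n)(\bar v^n-v^*)+\alpha_n(\hat c^{n+1}-c).
$$

Given $\hat c^1,\dots,\hat c^n$, the square of this expression has conditional mean $(1-a_n)^2(\bar v^n-v^*)^2+\alpha_n^2\sigma^2$. Hence

$$
Z_n=(\bar v^n-v^*)^2+\sigma^2\sum_{j\ge n}\alpha_j^2
$$

is a nonnegative supermartingale. Every nonnegative supermartingale converges almost surely to a finite limit [9, Section 4.2]. Theorem 2 gives $\mathbb EZ_n\to0$, so the limit is zero by Fatou's lemma. $\square$

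## Appendix B: Discussion of OSAVI vs. the noisy quadratic rule

Recursion (3) is stochastic gradient descent on a quadratic with curvature $h$ and minimizer $v^*$. This is the model of [3, 4], whose calculation is the closest precedent for (6). Those papers measure the error against $v^*$, whereas (2) measures it against $\mathbb E\hat v^n$.

In our notation, their choice replaces the first square in (6) by $(1-h\alpha)^2b^2/h^2$. The minimizer becomes

$$
\frac{h\lambda^{n-1}\sigma^2+b^2/h}{D},
$$

which is the rule of [4, Theorem 3]. It exceeds (5) by $\gamma b^2/(hD)$ and need not lie in $[0,1]$: for $\sigma=0$ and $b\neq0$ it equals $1/h$. Theorem 1 thus shares its method with those results but is not a special case of them.
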